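# Exact training conditional validity and its price

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training conditional coverage of an inductive conformal predictor has a known distribution, determined by the size of its calibration set. Classical tolerance regions have the same distribution with the whole training set in place of the calibration set. This paper finds how efficient a set predictor with this full-sample guarantee can be. If the guarantee is to hold jointly at all significance levels, the best efficiency is that of on-line prediction: it is given by the average of the learning curve rather than by its last value. At a single level, in regular problems of nonparametric regression, the guarantee costs asymptotically nothing. In both cases classical tolerance regions asymptotically attain the optimum over all set predictors that have the guarantee.

## 1 Introduction

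This paper takes up the question with which Vovk (2012) ends. An inductive conformal predictor (ICP) spends $m$ of its $l$ training examples on learning and the other $n=l-m$ on calibration. Vovk showed that its probability of error given the training set has a beta distribution that depends only on $n$ and the significance level. He also pointed out that classical tolerance regions (Wilks, 1941; Tukey, 1947; Fraser, 1951) obey the same law with $l$ in place of $n$. Conformal predictors (Vovk et al., 2005) use every example for both learning and calibration, and he asked whether any of them, apart from the classical regions, enjoy a guarantee of this kind.

The hope behind the question is to combine the guarantee for $l$ examples with the efficiency of a rule learned from $l$ examples. Work on validity has concentrated on particular methods. Bian and Barber (2023) constructed conformal predictors with no useful training conditional guarantee. Approximate guarantees are known under stability assumptions (Liang and Barber, 2025; Amann, 2025) and in high-dimensional linear models (Gibbs and Candès, 2025). The exact beta law holds for certain convex programs (Campi and Garatti, 2008), and Fraser and Guttman (1956) gave a general analytic condition for a region to be distribution-free.

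As for efficiency, the asymptotically smallest regions of Chatterjee and Patra (1980) and Di Bucchianico et al. (2001) come with asymptotic guarantees of validity, and those of Lei et al. (2013) with an unconditional one. Das et al. (2026) optimize the split of an ICP. We know of no earlier result that determines the best efficiency among *all* predictors with the exact full-sample law, which is the problem studied here.

Validity will always be required for every distribution of the examples, which are assumed independent and identically distributed. Statistical models are used only to measure efficiency.

Section 2 defines exact predictors. In Section 3 we show that every exact predictor is a code for its own training set, and that every on-line forecaster gives an exact predictor. Consequently, the best efficiency of a predictor with the full-sample law equals the average of the learning curve over the sample sizes $0,\dots,l$, up to a vanishing remainder (Propositions 1a and 1b). This holds in every Bayesian model satisfying a moment condition.

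The next two sections treat the lengths of prediction sets in nonparametric regression. Let $e_t$ be the smallest mean squared error attainable with $t$ examples. Section 4 shows that exactness at all levels forces an average relative excess length of
$$\frac{1+o(1)}{2l}\,(e_0+\dots+e_{l-1}),$$
and that this value is attained (Proposition 2). Section 5 shows that at one chosen level a classical region can attain $(1+o(1))e_l/2$ in regular cases, which no valid predictor can improve (Propositions 3a and 3b). Section 6 finds where this freedom ends: when the noise is small, each unknown parameter uses up one discarded block. Section 7 concludes, and Appendix A recalls the classical construction.

## 2 Exact predictors

The example space $\mathbf Z=\mathbf X\times\mathbf Y$ is standard Borel, and the training set $Z_1,\dots,Z_l$ is drawn from a distribution $P$ on $\mathbf Z$. A set predictor maps the training set measurably to a set $\Gamma\subseteq\mathbf Z$. Its training conditional coverage is $P(\Gamma)$.

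We allow randomization, as for smoothed conformal predictors. Each training or test example carries a sequence of independent uniform random numbers, its *marks*. We treat the marks as part of the example and tacitly multiply every measure on $\mathbf Z$ by their distribution. The first mark is called the example's *time*, and the second is used to break ties.

Let $k:=\lfloor\epsilon(n+1)\rfloor$. By Proposition 2b of Vovk (2012), an ICP at significance level $\epsilon$ satisfies
$$P^l\bigl(P(\Gamma)<1-E\bigr)=\operatorname{bin}_{n,E}(k-1)\qquad\text{for all }P\text{ and all }E\in(0,1), \tag{1}$$
where $\operatorname{bin}_{n,E}$ is the binomial distribution function.

To treat several levels together, consider a predictor that outputs nested sets
$$\emptyset=\Gamma_0\subseteq\Gamma_1\subseteq\dots\subseteq\Gamma_K=\mathbf Z,$$
where $\Gamma_j$ is meant for the confidence level $j/K$. Its *layers* are the sets $B_j:=\Gamma_j\setminus\Gamma_{j-1}$. Let $n+1=Kb$ for an integer $b$. The predictor is *$n$-exact* if, for every $P$,
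$$\bigl(P(B_1),\dots,P(B_K)\bigr)\sim\operatorname{Dirichlet}(b,\dots,b). \tag{2}$$
This is the joint form of (1). It holds for ICPs, and it underlies their use with many test examples (Bates et al., 2023; Gazin et al., 2024).

A *classical* construction cuts $\mathbf Z$ into $l+1$ *blocks*, revealing one training example with each cut. The function that defines a cut may depend on the examples already revealed. The probabilities of the blocks are distributed as $\operatorname{Dirichlet}(1,\dots,1)$; see Appendix A. So grouping the blocks equally into layers gives an $l$-exact predictor, and discarding $k$ blocks gives (1) with $n=l$.

We will often use the following *progressive predictor*. Fix $m\ge0$ and positive integers $N_1,\dots,N_S$ with sum $n+1$, and put $t_s:=m+N_1+\dots+N_{s-1}$. Renumber $Z_{m+1},\dots,Z_l$ in order of time. The times of $Z_{t_2},\dots,Z_{t_S}$ cut $[0,1]$ into $S$ intervals, of lengths $\omega_1,\dots,\omega_S$. A test example whose time is in the $s$th interval is handled by *stage* $s$. This is the ICP trained on $Z_1,\dots,Z_{t_s}$ and calibrated on the next $N_s-1$ examples.

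Stage $s$ contributes $N_s$ blocks, which we list from the most to the least conforming. The $\omega_s$ are independent of the $S$ ICPs, and $\mathbb E\omega_s=N_s/(n+1)$. Given $Z_1,\dots,Z_m$, the construction is classical, so the predictor is $n$-exact. For $m=0$ it is a classical tolerance predictor.

**Remark.** The progressive predictor combines Fraser's (1951) blocks with the idea of prequential, or progressive, validation (Dawid, 1984; Blum et al., 1999). Our claim is its optimality.

## 3 Efficiency and on-line prediction

We measure the size of a prediction set by a probability measure $\mu$ on $\mathbf Z$. In classification we can take the distribution of the objects times the uniform distribution on the labels; then $\mu(\Gamma)$ is the expected fraction of labels included. In label conditional prediction $\mu$ can be the distribution of the other class, and the points $(\mu(\Gamma_j),j/K)$ then trace a ROC curve.

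The *sharpness* of a predictor is
$$J:=\frac1K\sum_{j=1}^K\ln\frac1{K\mu(B_j)}\ \ge0 .$$
This is the Kullback–Leibler divergence between the nominal probabilities of the layers and their sizes. It is zero for a predictor that ignores the data and tosses a coin. For the level sets of $dP/d\mu$ it approaches the divergence $\operatorname{KL}(P\|\mu)$ as $K$ grows.

Suppose $P$ is drawn from a prior on distributions with densities with respect to $\mu$. From now on $\mathbb E$ includes averaging over the prior, if there is one. Let $Q_l$ be the resulting distribution of the training set, and let $q_t$ be the predictive density of $Z_{t+1}$ given $Z_1,\dots,Z_t$. The *learning curve* is
$$g_t:=\mathbb E\ln q_t(Z_{t+1}).$$
It is nonnegative and nondecreasing, and the chain rule gives $\operatorname{KL}(Q_l\|\mu^l)=\sum_{t<l}g_t$ (cf. Haussler and Opper, 1997). Our only assumption is
$$\mathbb E\bigl(\ln q_t(Z_{t+1})\bigr)^2\le L^2,\qquad t=0,\dots,l .$$
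Set $\bar g:=(g_0+\dots+g_l)/(l+1)$.

**Proposition 1a.** *Let $b\ge2$. Every $n$-exact predictor with $K$ layers satisfies*
$$\int e^{(n+1-K)J}\,d\mu^l\le\binom n{K-1} \tag{3}$$
*and*
$$(n+1-K)\,\mathbb EJ\le\sum_{t<l}g_t+K\ln(eb). \tag{4}$$
*In particular, for $n=l$,*
$$\mathbb EJ\le\bar g+\frac{L+\ln(eb)}{b-1}.$$

**Proposition 1b.** *Let $K=SH$ with $H\ge2$. There is an $n$-exact progressive predictor with $K$ layers such that*
$$\mathbb EJ\ge\frac1{n+1}\sum_{t=m}^lg_t-\frac LS-\frac L{\sqrt H}-\frac{\ln(eH)}H .$$

Take $n=l$ and let $S,H,b\to\infty$. The two propositions give
$$\sup_{l\text{-exact predictors}}\mathbb EJ=\bar g+o(1), \tag{5}$$
uniformly over all example spaces, size measures, and priors with a given $L$. The supremum ranges over conformal predictors and all other constructions, and classical regions attain it to within $o(1)$. By contrast, an ICP with a small calibration set attains $g_{l-n}-o(1)$ (Lemma 1 below).

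Inequality (3) explains why on-line prediction appears. After division by its right-hand side, the integrand is a subprobability density for the whole training set. A sharp exact predictor must therefore compress all the training examples, including those that had to be seen before anything could be learned.

*Proof of Proposition 1a.* Exactness holds for every distribution, and in particular for $\mu$. So under $\mu^l$ the vector $w_j:=\mu(B_j)$ has density $n!\,((b-1)!)^{-K}\prod_jw_j^{b-1}$ on a simplex of volume $1/(K-1)!$. Since $n+1-K=K(b-1)$, the integrand in (3) is $\prod_j(Kw_j)^{-(b-1)}$. The integral therefore equals
$$\binom n{K-1}\cdot\frac{(K(b-1))!}{((b-1)!)^K\,K^{K(b-1)}} .$$
The second factor is a multinomial probability, which proves (3).

Now apply Gibbs's inequality,
$$\mathbb EF\le\operatorname{KL}(Q_l\|\mu^l)+\ln\int e^F d\mu^l,$$
to $F:=(n+1-K)J$. Together with $\binom n{K-1}\le\binom{n+1}K\le(eb)^K$ this gives (4). For $n=l$, divide by $K(b-1)$ and use $\sum_{t<l}g_t\le Kb\bar g$ and $\bar g\le L$. ∎

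*Proof of Proposition 1b.* Use $S$ stages of $Hb$ blocks each, with $q_{t_s}$ as the conformity score in stage $s$. Group the blocks of the $s$th ICP into consecutive layers $C_{s,1},\dots,C_{s,H}$, and let $J_s$ be their sharpness. Let $B_{(i-1)S+s}$ consist of the examples in $C_{s,i}$ whose time is in the $s$th interval. Its size is $\omega_s\mu(C_{s,i})$, so
$$J=\frac1S\sum_sJ_s+\frac1S\sum_s\ln\frac1{S\omega_s}\ge\frac1S\sum_sJ_s .$$
Lemma 1 bounds each $\mathbb EJ_s$ in terms of $g_{t_s}$. Finally, monotonicity of the learning curve gives
$$\frac1S\sum_sg_{t_s}\ge\frac1{n+1}\sum_{t=m}^lg_t-\frac{g_l-g_m}S,$$
and $g_l-g_m\le L$. ∎

It remains to analyse a single stage.

**Lemma 1.** *The ICP with conformity score $q_t$, $N-1$ calibration examples, and $H\ge2$ layers of $b=N/H$ blocks has expected sharpness at least $g_t-L/\sqrt H-\ln(eH)/H$.*

*Proof.* Let $x_1\ge\dots\ge x_{N-1}$ be the values of $\ln q_t$ on the calibration set, and let $C_1,\dots,C_H$ be the layers. For $i<H$ we have $q_t\ge e^{x_{ib}}$ on $C_i$, so $\sum_{i<H}e^{x_{ib}}\mu(C_i)\le1$. The inequality between the arithmetic and geometric means, together with $\mu(C_H)\le1$, gives
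$$HJ\ge\sum_{i<H}x_{ib}+(H-1)\ln(H-1)-H\ln H\ge\sum_{i<H}x_{ib}-\ln(eH).$$
By monotonicity and the Cauchy–Schwarz inequality,
$$b\sum_{i<H}x_{ib}\ge\sum_{i=b}^{N-1}x_i\ge\sum_{i=1}^{N-1}x_i-\Bigl((b-1)\sum_{i=1}^{N-1}x_i^2\Bigr)^{1/2}.$$
The expectation of the right-hand side is at least
$$Ng_t-L\bigl(1+\sqrt{(b-1)(N-1)}\bigr)\ge Ng_t-L\sqrt{bN}.$$
Dividing by $N$ completes the proof. ∎

Two examples show the size of the effect.

*Two Gaussian classes.* Let $\mu=N(0,I_d)$, $P=N(\theta,I_d)$, and $\theta\sim N(0,\tau^2I_d/d)$. Then $L$ is bounded in terms of $\tau$, and
$$g_t=\frac{\tau^2}2-\frac d2\ln\Bigl(1+\frac{\tau^2}{d+t\tau^2}\Bigr).$$
If $d\to\infty$ and $l\tau^2/d\to\lambda>0$, then
$$g_l\to\frac{\tau^2}2\Bigl(1-\frac1{1+\lambda}\Bigr),\qquad \bar g\to\frac{\tau^2}2\Bigl(1-\frac{\ln(1+\lambda)}\lambda\Bigr).$$
For small $\lambda$, exactness costs half of the sample. For large $\lambda$, it multiplies the gap to the ideal value $\tau^2/2$ by about $\ln\lambda$.

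*Parities.* Let $X$ be uniform on $\mathbb F_2^d$, let $Y=\langle\theta,X\rangle$ for a uniform $\theta$, and let $\mu$ be uniform. Here $g_t/\ln2$ is the probability that $X_{t+1}$ lies in the span of the earlier objects. It is at least $1-2^{d-t}$ and at most $2^{t-d}$. For $m\le d\le l$, both propositions give the value $\frac{l-d}n\ln2+o(1)$. Thus the progressive predictor cannot be improved in general for $n<l$ either.

**Remark.** The change of measure in Proposition 1a is the one familiar from bounds on the efficiency of tests (Bahadur, 1960), and $J$ resembles spacing estimates of entropy (Vasicek, 1976). That codes yield guarantees of validity is well known (Blum and Langford, 2003); inequality (3) goes in the opposite direction.

## 4 Regression at all significance levels

When the learning curve converges quickly, the remainder in (5) hides the difference between $\bar g$ and $g_l$. This section obtains a finer result, stated directly in terms of lengths.

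Let $Y=\theta(X)+\xi$, where $\theta$, $X\sim P_{\mathbf X}$, and $\xi\sim N(0,1)$ are independent. The prior of $\theta$ is concentrated on a class $\Theta$ of measurable functions that are bounded by $M$, and $\Theta$ is totally bounded in the supremum norm. A Hölder ball on a cube is an example. Let $e_t$ be the mean squared error of the posterior mean $\hat\theta_t$ after $t$ examples, and let $I_l$ be the mutual information between $\theta$ and the training set. We write $|\Gamma|$ for the mean length of the prediction set, that is, the measure of $\Gamma$ under $P_{\mathbf X}$ times Lebesgue measure.

Let $\varphi$ be the standard normal density, $\Psi$ the distribution function of $|\xi|$, and $u_j:=\Psi^{-1}(j/(l+1))$. An oracle knowing $\theta$ uses length $2u_j$ at confidence level $j/(l+1)$. We combine the levels by setting
$$\rho:=\sum_{j=1}^{l-r}\alpha_j\,\mathbb E|\Gamma_j|,\qquad \alpha_j:=\varphi(u_j)-\varphi(u_{j+1}),\qquad r:=\lceil3\ln^2l\rceil .$$
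The last $r$ levels are omitted to allow infinite sets there. The oracle's value is $1-O(l^{-1}\ln^3l)$. Up to this error, $\rho$ is a weighted average of the ratios of the predictor's lengths to the oracle's.

**Proposition 2.** *Let $\rho_l^*$ be the infimum of $\rho$ over all $l$-exact predictors with $l+1$ layers. For large $l$,*
$$1+\frac{I_l}l-O\Bigl(\frac{\ln^4l}l\Bigr)\le\rho^*_l\le1+\frac{1+1/\ln l}{2l}\sum_{t=0}^le_t , \tag{6}$$
*and a classical tolerance predictor satisfies the upper bound. If $\sum_{t<l}e_t$ grows faster than $\ln^4l$, then*
$$\rho_l^*-1\sim\frac1{2l}\sum_{t<l}e_t . \tag{7}$$

For comparison, an ICP with about $l/\ln l$ calibration examples has $\rho\le1+e_m/2$, as we check after Lemma 2. If $e_t\sim Ct^{-a}$ with $0<a<1$, exactness therefore multiplies the excess length by $1/(1-a)$ relative to the benchmark $e_l/2$. For the exponent $a=2s/(2s+1)$ associated with smoothness $s$ in one dimension, the factor is $2s+1$.

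*Proof of Proposition 2.* We start with the lower bound. Let $\mu$ be the product of $P_{\mathbf X}$ and the measure with density $\exp(-(|y|-\ln l)_+)$. Its total mass is $c=2\ln l+2$, and $\mu(\Gamma)\le|\Gamma|$.

Apply (2) to the distribution $\mu/c$. The image of $\mu^l$ under $(\mu(B_1),\dots,\mu(B_l))$ is then $l!$ times Lebesgue measure on $\{v\ge0:\sum_jv_j\le c\}$. Hence, for any constants $f_j>0$, the function
$$F:=\frac{f_1\cdots f_l}{l!}\exp\Bigl(-\sum_{j=1}^lf_j\mu(B_j)\Bigr)$$
has $\mu^l$-integral at most 1. The differential entropy of the labels given the objects is $I_l+\frac l2\ln(2\pi e)$, and $l\,\mathbb E(|Y|-\ln l)_+\to0$. So Gibbs's inequality gives
$$\mathbb E\ln F\le\mathbb E\ln\frac{dQ_l}{d\mu^l}=-I_l-\frac l2\ln(2\pi e)+o(1). \tag{8}$$

Set
$$W:=\sum_{j=1}^l\varphi(u_j)\,\mathbb E\mu(B_j)=\sum_{j=1}^l\alpha_j\,\mathbb E\mu(\Gamma_j),\qquad f_j:=\frac{l\varphi(u_j)}W .$$
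Since $\Psi^{-1}$ is increasing and its square integrates to 1, we have $\sum_{j\le l}u_j^2\le l+1$. By Stirling's formula,
$$\mathbb E\ln F=l\ln l-l-\ln l!-l\ln W+\sum_{j=1}^l\ln\varphi(u_j)\ge-l\ln W-\frac l2\ln(2\pi e)-O(\ln l).$$
Comparison with (8) gives $l\ln W\ge I_l-O(\ln l)$. The omitted levels contribute at most $c\varphi(u_{l+1-r})=O(l^{-1}r\ln^{3/2}l)$ to $W$. The lower bound in (6) now follows from $W\ge1+\ln W$.

For the upper bound, let $\eta:=1/\ln l$. Use the progressive predictor with $m=0$ and $N_s:=\lfloor\eta t_s\rfloor+1$, shortening the last stage as necessary. Since $t_2=1$ and $t_{s+1}>(1+\eta)t_s$ for $s<S$, we have $S\le r$ for large $l$. The conformity score in stage $s$ is $-|y-\hat\theta_{t_s}(x)|$.

Give the $i$th block of stage $s$ the key $i/N_s$, and number all $l+1$ blocks in increasing order of their keys. Let $i_s(j)$ be the number of blocks of stage $s$ among the first $j$. For $x\in(0,1]$, stage $s'$ has at least $xN_{s'}-1$ blocks with keys below $x$. Therefore $j\ge(l+1)i_s(j)/N_s-S$.

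Let $R_{s,i}$ be the $i$th smallest absolute residual on the calibration set of stage $s$, with $R_{s,0}:=0$. Then $|\Gamma_j|=2\sum_s\omega_sR_{s,i_s(j)}$. Before ordering, each residual has mean square $1+e_{t_s}$. Lemma 2 and Jensen's inequality give
$$\rho\le\sum_s\frac{N_s}{l+1}\sqrt{1+e_{t_s}}\le1+\frac1{2(l+1)}\sum_sN_se_{t_s}.$$
Each $t$ with $t_s\le t<t_s+N_s$ satisfies $t_s\ge\lceil t/(1+\eta)\rceil$. As $e_t$ is nonincreasing,
$$\sum_sN_se_{t_s}\le e_0+\int_0^le_{\lceil x/(1+\eta)\rceil}\,dx\le(1+\eta)\sum_{t=0}^le_t .$$
This proves (6), and (7) follows from Lemma 3. ∎

Two lemmas were left unproved.

**Lemma 2.** *Let $0=R_0\le R_1\le\dots\le R_{N-1}$, and let the nonnegative integers $i(j)$ satisfy $i(j)/N\le(j+r)/(l+1)$ for $j\le l-r$. Then*
$$\sum_{j=1}^{l-r}2\alpha_jR_{i(j)}\le\Bigl(\frac1N\sum_iR_i^2\Bigr)^{1/2}.$$

*Proof.* The number $2\alpha_j$ is the integral of $\Psi^{-1}$ over $[\frac j{l+1},\frac{j+1}{l+1})$. For $\beta$ in this interval, $R_{i(j)}\le G(\beta+\frac r{l+1})$, where $G(x):=R_{\lfloor xN\rfloor}$ for $x\in[0,1)$. Apply the Cauchy–Schwarz inequality, using $\int_0^1(\Psi^{-1})^2=1$ and $\int_0^1G^2=N^{-1}\sum_iR_i^2$. ∎

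Taking $N=\lceil l/\ln l\rceil$ and $i(j)=\lceil jN/(l+1)\rceil$ gives the bound for the ICP quoted above.

The next lemma is a version of the relation between information and squared error at a low signal-to-noise ratio (cf. Guo et al., 2005).

**Lemma 3.** *For every $\eta>0$, $\;I_l\ge\frac{1-\eta}2\sum_{t<l}e_t-O(\ln l)$.*

*Proof.* Condition on $Z_1,\dots,Z_t$ and $X_{t+1}$. Put $U:=\theta(X_{t+1})-\hat\theta_t(X_{t+1})$. Let $v_t$ be its conditional variance and $U'$ a conditionally independent copy. The information in the next label is $v_t/2$ minus the Kullback–Leibler divergence of the law of $U+\xi$ from $N(0,1)$. This divergence is at most the $\chi^2$ divergence, which equals the conditional mean of $e^{UU'}-1$. Since $U$ is centred and $|UU'|\le4M^2$, that mean is at most $e^{4M^2}v_t^2/2$. By the chain rule,
$$I_l\ge\frac12\sum_{t<l}\bigl(e_t-e^{4M^2}\mathbb Ev_t^2\bigr).$$

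Fix $\gamma>0$. Total boundedness provides a finite partition of $\mathbf X$ into cells on which every $\theta\in\Theta$ varies by at most $\gamma$. Estimate $\theta(X_{t+1})$ by the average label in its cell, clipped to $[-M,M]$ (and by 0 if the cell is empty). Let $A$ be the event that the error exceeds $2\gamma$. If the cells have probabilities $p_i$, the Gaussian tail bound gives
$$\mathbb P(A)\le2\sum_ip_i\bigl(1-p_i(1-e^{-\gamma^2/2})\bigr)^t=O(1/t).$$
The posterior mean is at least as accurate as this estimate, so $v_t$ is at most $4\gamma^2$ plus $4M^2$ times the conditional probability of $A$. Markov's inequality gives $\mathbb P(v_t>5\gamma^2)=O(1/t)$, and hence $\mathbb Ev_t^2\le5\gamma^2e_t+O(1/t)$. Now choose $\gamma$ small. ∎

## 5 Regression at one significance level

Proposition 2 bounds an average over the levels. We now show that the cost can be removed from any one level chosen in advance. The idea is to keep hidden only a narrow window of examples near the boundary of the prediction set, and to learn from all the others.

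We keep the model of Section 4 and assume that a crude *pilot* estimator exists. Namely, there are $c>0$ and estimators $\tilde\theta_t$, bounded by $M$, such that
$$\sup_{\theta\in\Theta}\mathbb P_\theta\bigl(\|\tilde\theta_t-\theta\|_\infty>t^{-c}\bigr)=O(t^{-p})\qquad\text{for every }p. \tag{9}$$
For a Hölder ball on a cube and a density of objects bounded below, averaging over small cells is such an estimator.

Fix $\epsilon\in(0,1)$ and put $u:=\Psi^{-1}(1-\epsilon)$. Taylor's formula gives, uniformly in $R\ge0$ and $\delta\in\mathbb R$,
$$\mathbb P(|\xi+\delta|\le R)=\Psi(R)-R\varphi(R)\delta^2+O(\delta^4). \tag{10}$$
So if an estimate has uniformly small errors with mean square $v$, a perfectly calibrated interval around it has length about $2u+uv$.

**Proposition 3a.** *Let $\gamma\in(0,1)$ and $\kappa\in(0,1/2)$. Take any regression algorithm, and let $v_l(\theta)$ be its mean squared error when it is given $\lfloor(1-\gamma)l\rfloor$ examples with noise variance $1+\gamma$. For large $l$ there is a classical tolerance region that satisfies (1) with $n=l$ and, uniformly in $\theta\in\Theta$,*
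$$\mathbb E_\theta|\Gamma|\le2u+(u+o(1))\,v_l(\theta)+O(l^{\kappa-1}).$$

**Proposition 3b.** *For every prior on $\Theta$, every set predictor with unconditional coverage at least $1-\epsilon$ satisfies*
$$\mathbb E|\Gamma|\ge2u+(u-o(1))\,e_l-O(1/l).$$

Suppose the Bayes risk with $t$ examples and noise variance $\sigma^2$ is asymptotic to $C(\sigma^2/t)^a$, where $0<a<1$; this is the regular case meant in the introduction. Take $\kappa<1-a$ and let $\gamma\to0$ slowly. Then the two bounds agree, and the optimal excess length is $(1+o(1))ue_l$. One region thus has both Wilks's law for $l$ examples and the efficiency of the best rule learned from $l$ examples.

*Proof of Proposition 3a.* Put $m:=\lceil l^\kappa\rceil$, $\Delta:=m^{-c}$, and $h:=l^{-c'}$, where $0<c'<\min(\kappa c,1/2)$. Also put $N:=l+1-m$, $i:=l+1-k$, and $w:=\lceil hN\rceil$. Then $\Delta=o(h)$ and
$$i/N=1-\epsilon+O(l^{\kappa-1})=1-\epsilon+o(h).$$

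The region is built in four steps.

1. Reveal the $m$ earliest examples, discard the corresponding $m$ blocks of time, and compute the pilot $\tilde\theta$ from these examples.
2. Order the other $N-1$ examples by $|\zeta|$, where $\zeta:=y-\tilde\theta(x)$, obtaining values $R_1\le\dots\le R_{N-1}$. Reveal those of rank at most $i-w$ or at least $i+w$. Keep the inner $i-w$ blocks and discard the outer ones. A window containing $2w-1$ hidden examples remains.
3. Apply the procedure of Lemma 4, with half-width $h/\varphi(u)$, to the residual $\zeta$ of each example revealed in step 2, using that example's marks. Each accepted example receives the new label $\tilde\theta(x)$ plus the reported value. Run the algorithm on the earliest $\lfloor(1-\gamma)l\rfloor$ accepted examples. Clip its output to $[\tilde\theta-\Delta,\tilde\theta+\Delta]$ and call the result $\hat\theta$. If too few examples are accepted, put $\hat\theta:=\tilde\theta$.
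4. Order the hidden examples by $|y-\hat\theta(x)|$, and keep the inner $w$ blocks of the window. Let $R$ be the value at which the window is cut.

This construction is classical and keeps $i$ blocks, so (1) holds with $n=l$ for every $P$. Let $\beta$ be the coverage conditional on the test example's time not being discarded in step 1. By Lemma 5, $\beta\sim\operatorname{Beta}(i,N-i)$.

Let $\mathcal G$ be the event that $\|\tilde\theta-\theta\|_\infty\le\Delta$ and that the empirical distribution function of the $R_j$ is uniformly within $h/\ln l$ of the distribution function of $|\zeta|$ given $\tilde\theta$. By (9) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathcal G$ fails with probability $O(l^{-4})$. We always have $|\Gamma|\le2R_{N-1}$, and $\mathbb E_\theta R_{N-1}^2=O(l)$. So the complement of $\mathcal G$ contributes $O(1/l)$ to the expected length.

On $\mathcal G$ we have $\Psi(R_j)=j/N+o(h)$ for all $j$. Consequently,
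$$R_i=u+o(h),\qquad R_{i\pm w}=u\pm\frac{(1+o(1))h}{2\varphi(u)} . \tag{11}$$
Clipping ensures that $|y-\hat\theta(x)|$ differs from $|\zeta|$ by at most $\Delta$, so $|R-R_i|\le\Delta$. Since $\Delta=o(h)$, (11) shows that the prediction set at the times not discarded is exactly $\{y:|y-\hat\theta(x)|\le R\}$, up to its endpoints.

Let $v:=\int(\hat\theta-\theta)^2dP_{\mathbf X}$. On $\mathcal G$ we have $|\hat\theta-\theta|\le2\Delta$, and (10) gives $\Psi(R)=\beta+(u\varphi(u)+o(1))v$. Expanding $\Psi^{-1}$ at $1-\epsilon$, we obtain
$$2R=2u+\frac{\beta-1+\epsilon}{\varphi(u)}+(u+o(1))v+O\bigl((\beta-1+\epsilon)^2\bigr).$$
The mean of $\beta$ is $1-\epsilon+O(l^{\kappa-1})$ and its variance is $O(1/l)$. Therefore
$$\mathbb E_\theta|\Gamma|\le2u+(u+o(1))\,\mathbb E_\theta(v\mathbf 1_{\mathcal G})+O(l^{\kappa-1}).$$

It remains to bound the last expectation. By (11), on $\mathcal G$ every hidden example has acceptance probability zero. Hence on $\mathcal G$ we would obtain the same $\hat\theta$ by applying step 3 to all $N-1$ examples. We analyse this modified estimator instead. Given the pilot, its inputs are independent and identically distributed.

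Choose $p$ in Lemma 4 so that $lh^p=O(1/l)$. The joint outcome for the $N-1$ examples is then within $O(1/l)$ in total variation of the following: each example is accepted with probability $1/(1+\gamma)$, and the accepted ones are independent draws from the model with noise variance $1+\gamma$. As $1/(1+\gamma)>1-\gamma$, enough examples are accepted except with exponentially small probability. When $\|\tilde\theta-\theta\|_\infty\le\Delta$, clipping does not increase the error and makes $v$ bounded. Thus $\mathbb E_\theta(v\mathbf 1_{\mathcal G})\le v_l(\theta)+O(1/l)$. ∎

The lemma needed in step 3 says that a narrow gap in a Gaussian sample can be repaired almost perfectly.

**Lemma 4.** *Fix $\gamma\in(0,1)$, $u>0$, and an integer $p\ge1$. For every small enough half-width $h>0$ there is a function $A:\mathbb R\to[0,1]$ that vanishes where $\bigl||\zeta|-u\bigr|\le h$ and for which the outcomes of the following two experiments are within $O(h^p)$ in total variation, uniformly in $\delta\in\mathbb R$.*

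- *Draw $\zeta\sim N(\delta,1)$ and accept it with probability $A(\zeta)$. If it is accepted, report $\zeta$ plus independent $N(0,\gamma)$ noise.*
- *Accept with probability $1/(1+\gamma)$, and in that case report a draw from $N(\delta,1+\gamma)$.*

*Proof.* For large $T$, let $\chi$ be the polynomial of degree at most $p$ with
$$\int_1^2s^j\chi(s)\,ds=-T^{-j-1}\int_{-1}^1t^j\,dt,\qquad j=0,\dots,p .$$
Its supremum norm on $[1,2]$ is $O(1/T)$; fix $T$ so that this norm is at most $\gamma$. Let $\psi_0(t)$ equal 1 on $[-1,1]$, $\chi(t/T)$ on $[T,2T]$, and 0 elsewhere. The moments of $\psi_0$ of orders $0,\dots,p$ vanish. Put
$$\psi(\zeta):=\psi_0\Bigl(\frac{|\zeta|-u}h\Bigr),\qquad A:=\frac{1-\psi}{1+\gamma}.$$

Let $\varphi_\gamma$ be the density of $N(0,\gamma)$, and let $F(\zeta):=\varphi(\zeta-\delta)\varphi_\gamma(\cdot-\zeta)\in L^1(\mathbb R)$. The subprobability densities of the reported values in the two experiments differ by $(1+\gamma)^{-1}\int\psi(\zeta)F(\zeta)\,d\zeta$. The $(p+1)$th derivative of $F$ is bounded in $L^1$, uniformly in $\zeta$ and $\delta$. Expand $F$ at $u$ and at $-u$. The Taylor polynomials integrate to zero against the corresponding halves of $\psi$, and the remainders contribute $O(h^{p+2})$. This also bounds the difference between the probabilities of rejection. ∎

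*Proof of Proposition 3b.* Condition on the training set and the test object, and measure the label from its posterior mean. Its density is then $q(y)=\mathbb E'\varphi(y-U)$, where $\mathbb E'$ is the conditional expectation, $\mathbb E'U=0$, and $v:=\mathbb E'U^2$. Put $\lambda:=\varphi(u)$.

We have $\|q-\varphi\|_\infty=O(v)$. For small $v$, the sets $\{q>\lambda\}$ and $[-u,u]$ therefore differ on a set of measure $O(v)$, on which $|q-\lambda|=O(v)$. Hence every Borel set $D$ satisfies
$$\int_D(q-\lambda)\le\int_{-u}^u(q-\lambda)+O(v^2).$$
This bound is trivial when $v$ is not small. By (10), its right-hand side is $1-\epsilon-2u\lambda-u\lambda v+O(\mathbb E'U^4)$. Taking $D$ to be the prediction set and averaging gives
$$\mathbb E|\Gamma|\ge2u+ue_l-O(\mathbb EU^4).$$
By (9) and Markov's inequality, except with probability $O(1/l)$, the function $\theta$ is within $l^{-c}$ of $\tilde\theta_l$ and the posterior mean is within $2l^{-c}$ of it. So $\mathbb EU^4\le9l^{-2c}e_l+O(1/l)$. ∎

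**Remark.** Learning from the observations far from a decision boundary while masking those near it is a device of adaptive multiple testing (Lei and Fithian, 2018). Converting one statistical model into another by rejection sampling appears in, e.g., Brennan et al. (2018).

## 6 Small significance levels

Proposition 3a could afford to discard its first $m$ blocks because $k$ was large. This section shows that some such sacrifice is unavoidable, even at one level and even if (1) is relaxed to an inequality.

Let $X$ and $\theta$ be independent $N(0,I_d)$ vectors and $Y=\langle\theta,X\rangle+\sigma\xi$. We fix $l>d$ and $k\in\{1,\dots,l\}$, and let $\sigma\to0$. The predictor may depend on $\sigma$.

**Proposition 4.** *Suppose $\Gamma$ satisfies (1) with $n=l$ and with $\le$ in place of $=$. Then $\sigma^{(l-d)/(l+1-k)}/|\Gamma|$ is bounded in probability. Such a predictor with $|\Gamma|=O_P(\sigma)$ exists if and only if $k\ge d+1$.*

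Thus intervals of the right order need about $d/\epsilon$ examples under the full-sample guarantee, whereas an ICP produces them from about $d+1/\epsilon$.

*Proof.* Let $\mu$ be the product of the distribution of $X$ and $N(0,1)$, so that $\mu(\Gamma)\le|\Gamma|$. Applying the guarantee to $\mu$ gives
$$\mu^l(\mu(\Gamma)<v)\le\operatorname{bin}_{l,1-v}(k-1)\le2^lv^{l+1-k}.$$
Let $\mathsf X$ be the $l\times d$ matrix of the objects and $\mathsf Y$ the vector of the labels. Given $\mathsf X$, the labels are Gaussian with covariance $\mathsf X\mathsf X^\top+\sigma^2I$. Hence
$$\frac{dQ_l}{d\mu^l}\le\sigma^{-(l-d)}V,\qquad V:=\det(\mathsf X^\top\mathsf X)^{-1/2}e^{\|\mathsf Y\|^2/2}.$$
For every $C>0$, therefore,
$$Q_l(|\Gamma|<v)\le Q_l(V>C)+2^lC\sigma^{-(l-d)}v^{l+1-k}.$$
The variable $V$ is bounded in probability as $\sigma\to0$, which proves the first statement. If $k\le d$, the exponent $(l-d)/(l+1-k)$ is less than 1, so $|\Gamma|=O_P(\sigma)$ is impossible.

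If $k\ge d+1$, use the progressive predictor with $m=0$, $N_1=d$, and $N_2=l+1-d$. Discard the first stage, and fit $\theta$ by interpolating the $d$ earliest examples. In the second stage, order the examples by absolute residual and discard the outer $k-d$ blocks. All residuals are $O_P(\sigma)$. ∎

The value $k=d+1$ is also attained by the minimax regression strips of Campi et al. (2009). Proposition 4 shows that no method can lower it.

**Remark.** The same reasoning applies to the cruder guarantee $P^l(P(\Gamma)<1-E)\le e^{-2n(E-\epsilon)^2}$, $E>\epsilon$, of Vovk's Proposition 2a. For the parities of Section 3 with $l\ge d$, we have $\operatorname{KL}(Q_l\|\mu^l)\le(l-d+1)\ln2$. The data processing inequality gives
$$Q_l(\mu(\Gamma)<1-E)\le\frac{(l-d+2)\ln2}{2n(E-\epsilon)^2}.$$
If $l-d=o(n)$, a predictor with this guarantee is asymptotically no better than coin tossing. Yet the training set determines $\theta$ with probability at least $1-2^{d-l}$.

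## 7 Conclusion

We have asked how much a predictor can learn while keeping the coverage law of the full training set. Jointly over the significance levels, it can learn as much as an on-line forecaster and no more. At one fixed level, in regular nonparametric regression, it can learn as much as an unconstrained estimator. Under the criteria studied here, both optima are reached within Fraser's classical framework, so other exact conformal predictors cannot be asymptotically more efficient.

The results have limits. The lower bounds in Propositions 1a, 2, and 4 use the far tails of the coverage law, and they do not apply to a guarantee made for a single failure probability. The efficiency results of Sections 4 and 5 assume Gaussian noise, although validity needs no such assumption. We have not determined which of the commonly used conformal predictors satisfy approximate guarantees.

For $n<l$, Propositions 1a and 1b match only when the first $m$ terms of the learning curve are negligible. We do not know whether the average of the last $n+1$ terms is optimal among $n$-exact predictors in every model.

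## Appendix A Classical tolerance regions

We recall the construction of Tukey (1947), Fraser (1951, 1953), and Kemperman (1956) in the form used above.

Initially there is one region, $\mathbf Z$, and no example is revealed. A *cut* takes a region containing $N-1$ unrevealed examples, a measurable real function on $\mathbf Z$, and a rank $i\in\{1,\dots,N-1\}$. It orders the region by the function, breaking ties by the second mark. It then reveals the example of rank $i$ and splits the region at that example.

The sequence of regions and ranks is fixed in advance, but each function may depend on the examples revealed earlier. After $l$ cuts there are $l+1$ regions, the blocks. They are numbered in any way fixed in advance.

**Lemma 5** (Tukey, Fraser, Kemperman). *For every $P$, the probabilities of the blocks are distributed as $\operatorname{Dirichlet}(1,\dots,1)$.*

*Proof.* By induction on the cuts, the following holds given the revealed examples. Different regions are independent, and the unrevealed examples in a region form a random sample from $P$ conditioned on that region. Each cut therefore divides the probability of its region in a $\operatorname{Beta}(i,N-i)$ proportion, independently of the past. So the joint law of the probabilities of the blocks depends neither on $P$ nor on the functions. If time is used for every cut, these probabilities are the spacings of a uniform sample. ∎
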